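# CoT-Rate: The Exact Serial Depth That One Chain-of-Thought Step Resolves

Claude

*Autonomous unpublished manuscript*

## Abstract

On pointer chasing, the chain-of-thought (CoT) budget of a Transformer is known to grow linearly with the serial depth $d(x)$ of the instance. That bound assumes exact-match attention and bounded state, and its slope deteriorates with the number of heads. We remove both assumptions and determine the slope. For $L$-layer Transformers with arbitrary hard attention, unbounded width and continuous thoughts, the optimal budget on almost every instance is $(1\pm o(1))\,d(x)/\rho$. Here $\rho=2L$ for local prefill, $\rho=2\cdot3^{L-1}$ for causal prefill and $\rho=3^L-1$ for full prefill. The rate does not depend on the number of heads $H$. It holds for all superlogarithmic depths up to $o(n/H)$ with local prefill, which is the best possible range, and up to $n/(H\log n)^{O_L(1)}$ otherwise. With a budget smaller by any constant factor, accuracy is $1/2+o(1)$. The same rates govern top-$\kappa$ attention and softmax models that tolerate small errors in their attention outputs.

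## 1 Introduction

Deciding whether a path of $k$ edges leads from $s$ to $t$ is a basic serial task. A Transformer can follow the path with its chain of thought, and it can prepare shortcuts while reading the prompt. How many edges can one generated token cover?

**The known bounds.** *CoT-Depth* (Anonymous, 2027) introduced the instance serial depth $d(x)$, which equals $k+O(\log n)$ on these $n$-vertex instances. Its main lower bound (Theorem 3.10) concerns bounded-state models in which each of $H$ heads retrieves $\kappa$ cells by exact match and prompt positions do not attend to each other. Its Proposition 3.14 allows such attention at a loss of $(1+\kappa H)^L$, against a construction that covers $2^L-1$ edges per token. That paper leaves open argmax addressing, positional addressing, soft attention, the sharp constant beyond $k\approx\sqrt n/H$, and the optimum under causal prefill.

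**Exact rates.** We allow every score and every position-wise map to be an arbitrary function, and obtain matching bounds. Up to lower-order terms, the budgets are as follows.

| Prefill | CoT-Depth lower bound (exact match) | Optimum, this paper (any hard attention) |
|---|---|---|
| Local | $k/(\kappa HL)$, and $k/(2L)$ for $k=O(\sqrt n/H)$ | $k/(2L)$ for $k=o(n/H)$ |
| Causal | $k/(\kappa HL(1+\kappa H)^L)$ | $k/(2\cdot3^{L-1})$ for $k\le n/(H\log n)^{O_L(1)}$ |
| Full | $k/(\kappa HL(1+\kappa H)^L)$ | $k/(3^L-1)$ for $k\le n/(H\log n)^{O_L(1)}$ |

With prompt-to-prompt attention, one more layer therefore roughly triples the speed of reasoning. In the stated range, further width or heads beyond a small construction change it only by a factor $1+o(1)$.

**Method.** Counting the cells a model reads cannot give these rates. The count grows with $H$, and an argmax head also learns from the positions it does not select. We instead keep six random paths undetermined and reveal the rest of the graph. Among $w\approx n/k$ paths, a position depends on the six with probability about $1/w$. It depends on them at two separate places with probability about $1/w^2$. There are about $kw$ positions, so the second kind spoils only $o(k)$ edges of the path. Every other position depends on one short stretch, whose length at most triples per layer.

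**Our contributions.**

- **A lower bound with the exact constant** for three kinds of prefill, on average over instances and against bounded error (Theorem 3.5).
- **Matching constructions** with $2L$ dot-product heads and $O_L(\log n)$-bit states (Theorem 3.4).
- **An extension to error-tolerant softmax models**, with arbitrary logits and any polynomial width (Corollary 3.8).

## 2 Related Work

**CoT lower bounds.** Apart from CoT-Depth, the closest result is by Amiri et al. (2025). They prove linear worst-case bounds for multi-layer hard attention with boundedly many heads, with a constant that depends on the architecture. We share their plan of restricting the prompt and then fixing the generated tokens in order. Barceló et al. (2025) obtain exact step counts for one hard-attention layer. For softmax, Peng et al. (2024) treat one layer with CoT, and Chen et al. (2025) treat several layers without it. Tomlinson et al. (2026) prove linear bounds in a constant-bandwidth abstraction. Le et al. (2026) prove a hierarchy for budgets of at least $n$. None of these determines a multi-layer rate.

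**Reach per layer.** Sanford et al. (2024) implement pointer doubling in Transformers and give a conditional depth lower bound. Tripling is also a known idea. Ye et al. (2025) prove a $3^L$ capacity for disentangled Transformers with nonnegative weights, and arXiv:2509.23178 finds tripling under prescribed propagation rules. Those limits concern one forward pass under assumptions on how information moves. Ours covers the whole chain of thought and arbitrary scores.

**Tools.** The simulation of hard attention by constant-depth circuits follows Hao et al. (2022). Restrictions of layered permutation graphs appear in Beame et al. (1998), and Rossman (2014) applies low sensitivity to a path planted in a random layered graph. Lemma B.2 randomizes Hahn's (2020) device of making a head's favorite candidate appear. Estimating attention by Gumbel sampling has been used algorithmically by Haris (2025).

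## 3 Theoretical Framework: Serial Depth per CoT Step

**Setting.** The number of layers $L$ is fixed, while $k$ and $H$ may grow with $n$. Models are non-uniform, and $\log$ is binary.

### 3.1 Formalization: Instances and Models

**Definition 3.1 (Instances).** Let $w=\lfloor n/(k+1)\rfloor\ge6$. *Column* $j\in\{0,\dots,k\}$ consists of the vertices $(j,u)$ with $u\in[w]$. Any remaining vertices are isolated. *Slice* $j\in[k]$ is a perfect matching directed from column $j-1$ to column $j$. The graph $g$ is thus a union of $w$ disjoint paths. An instance $x=(g,t)$ asks whether $s=(0,1)$ reaches a given vertex $t$ of column $k$.

Under the distribution $\mu$, the graph is uniform. With probability $1/2$, $t$ is the end of the path from $s$. Otherwise it is a uniformly random other vertex of column $k$.

The prompt has one token per edge, sorted by slice and then by source. It may contain up to $n$ further tokens that depend only on $t$. Every instance has $d(x)=k+O(\log n)$ (CoT-Depth, Remark 3.5).

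**Definition 3.2 (The class $\mathcal H_{L,H}$).** Each position $p$ has states $z_p^0,\dots,z_p^L$ in arbitrary sets. For a prompt position, $z_p^0$ is its token. At layer $\ell$, each of $H$ heads scores every visible position $q$ by an arbitrary function of $(p,q,z_p^{\ell-1},z_q^{\ell-1})$. It returns $z_q^{\ell-1}$ for the leftmost maximizer $q$. Then $z_p^\ell$ is an arbitrary function of $z_p^{\ell-1}$ and the returned states. All functions may depend on $n,k,t,\ell$ and $p$.

A prompt position sees only itself under *local* prefill, itself and all earlier positions under *causal* prefill, and the whole prompt under *full* prefill. A generated position sees itself and all earlier positions. Its initial state is an arbitrary function of all states of earlier generated positions. We write $T_M(x)$ for the number of generated positions, up to the one whose final state gives the answer.

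**Remark 3.3 (Top-$\kappa$ heads).** A head that returns its $\kappa$ best positions can be simulated by $O(\kappa^2\log n)$ of our heads. Restrict each to a random subset of the $O(n)$ relevant positions, of density $1/\kappa$. By a union bound, the subsets can be fixed so that every member of every $\kappa$-set is isolated from the other members by some subset. Each of the $\kappa$ best positions is then returned by some head. Thus the definition covers sparse attention and both restricted classes of CoT-Depth.

Define window lengths $r_\ell$ for $0\le\ell<L$, and the rate $\rho=2\sum_{\ell<L}r_\ell$, by the following table.

| Prefill | $r_0$ | $r_\ell$ for $\ell\ge1$ | $\rho$ |
|---|---|---|---|
| Local | $1$ | $1$ | $2L$ |
| Causal | $1$ | $2\cdot3^{\ell-1}$ | $2\cdot3^{L-1}$ |
| Full | $1$ | $3^\ell$ | $3^L-1$ |

### 3.2 Sufficiency: Upper Bound on CoT Steps

**Theorem 3.4 (Sufficiency).** *For each kind of prefill, some $M\in\mathcal H_{L,2L}$ is correct on every instance and satisfies $T_M(x)\le k/\rho+O_L(1)$. It uses dot-product scores, and its states and tokens have $O_L(\log n)$ bits.*

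*Proof sketch (full proof in Appendix A).* After $\ell$ layers, prompt positions store subpaths of $r_\ell$ edges. Layer $\ell+1$ of a generated position appends one such subpath to the walk from $s$, and one to the backward walk from $t$.

### 3.3 Necessity: The Exact Rate

**Theorem 3.5 (Necessity).** *There are an absolute constant $C_0$ and a constant $C_L$ depending only on $L$ with the following property. Put*

$$
\eta=\frac{C_0H}{w}\quad\text{(local prefill)},\qquad
\eta=\frac{(H\log n)^{C_L}}{w^{1/(2L)}}\quad\text{(causal or full prefill)}.
$$

*For every $M\in\mathcal H_{L,H}$, every $\varepsilon\in(0,1)$ and every $T\le(1-\varepsilon)k/\rho-1$,*

$$
\mu\big(T_M\le T,\ M\text{ correct}\big)\ \le\ \mu\big(T_M\le T,\ M\text{ wrong}\big)+\eta/\varepsilon. \tag{1}
$$

In words, early answers are essentially guesses. By averaging over coins, (1) also holds for randomized models.

*Proof sketch (full proof in Appendix B).* Reveal everything except how six random paths are wired, and then reveal their slices one at a time. After $\rho+O(\eta k)$ slices in expectation, every layer-$\ell$ prompt state depends on at most $r_\ell$ consecutive unrevealed slices. Layer $\ell+1$ of a generated position is then determined by revealing $r_\ell$ slices at each end, apart from rare exceptions. While any slice is unrevealed, both answers are equally likely.

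Taking $\varepsilon=\sqrt\eta$ and adding Theorem 3.4 gives the law stated in the introduction.

**Corollary 3.6 (Exact law).** *Suppose $k=\omega(\log n)$ and $\eta=o(1)$. A model that is always correct takes at least $(1-o(1))\,d(x)/\rho$ steps on a $1-o(1)$ fraction of instances, and $(1+o(1))\,d(x)/\rho$ steps suffice on all of them. A model whose budget is smaller by a constant factor has accuracy at most $1/2+o(1)$.*

**Remark 3.7 (Scope).** In this class, "almost every instance" cannot become "every instance". One head can test whether any edge differs from a hard-wired graph and answer immediately if none does.

Nor can the local condition $H=o(w)$ be relaxed to $H=O(w)$. With $H\ge4w$, positional heads read the whole graph in $\lceil k/(4L)\rceil$ steps. This is why we use many decoy paths. CoT-Depth's bound for exact-match heads applies even with one decoy, a regime that Theorem 3.5 does not cover.

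The local and full lower bounds persist when vertices are randomly renamed and edges are randomly shuffled. To see this, condition on the names and on the position assigned to each source vertex. The causal constant refers to the order in Definition 3.1. For a shuffled causal prompt, the full-prefill lower bound applies.

### 3.4 Soft Attention

A *softmax model* is as in Definition 3.2, except that a head returns the softmax-weighted average of value vectors in $[-1,1]^m$. Values are arbitrary functions of the attended states. The model is *$\delta$-stable* on $x$ if its answer and step count are unchanged whenever all head outputs are perturbed by at most $\delta$ per coordinate. Perturbations propagate through the later computation.

**Corollary 3.8 (Stable softmax).** *Suppose an $L$-layer, $H$-head softmax model is $\delta$-stable outside a set of $\mu$-measure $\gamma$, where $0<\delta\le1$. Then (1) holds with $2\gamma+2/n$ added to the right side and with $H$ replaced by $O(H\delta^{-2}\log(nmHL))$ in $\eta$. Theorem 3.4 is attained by $\tfrac12$-stable softmax models.*

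The proof is in Appendix C. For example, if $k\le n^{0.99}$, the three rates are exact at every polynomial width, provided $H$ and $1/\delta$ are at most a small power of $n$ depending on $L$. For these models and depths, the logarithmic bound of CoT-Depth's Conjecture L.1 strengthens to a linear one. Some stability assumption is necessary in our class: exact uniform attention over one-hot edge values returns the entire graph in one step.

## 4 Conclusion

On pointer chasing, one CoT step resolves $2L$, $2\cdot3^{L-1}$ or $3^L-1$ units of serial depth, according to the prefill. This answers CoT-Depth's questions on argmax and positional addressing, gives the causal optimum for sorted prompts, and extends its sharp local constant from depth $\sqrt n/H$ to $o(n/H)$. Its question on soft attention is answered here only for stable models. We leave open the exact rate of bounded-width softmax models without stability.

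## A Proof of Theorem 3.4 (Sufficiency)

A *level-$\ell$ window* is a subpath with $r_\ell$ edges. A position *publishes* it by offering it as a value to layer $\ell+1$, keyed by either endpoint. Encode vertex names by $\pm1$ vectors, and give key zero to positions that publish nothing. A dot-product head then retrieves a published window from either endpoint. Whether a requested window exists is determined by position indices, so requests for nonexistent windows can be ignored.

**Prefill.** Each edge position publishes its own edge at level 0. Under local prefill it does so at every level.

Under full prefill, it publishes the level-$\ell$ window centered on its edge, whenever that window fits in the graph. Two heads fetch the adjacent level-$\ell$ windows, and the three windows together form the window of level $\ell+1$.

Under causal prefill, assign to the $u$-th position of slice $j$ the vertices $v_i=(j-i3^L,u)$ for $1\le i<L$, where they exist. At layer $\ell$, this position computes the level-$\ell$ window centered on $v_i$ for every $i\ge\ell$. It publishes the one centered on $v_\ell$.

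Two heads per vertex suffice. At layer 1, the edges entering and leaving $v_i$ lie in slices before $j$. At layer $\ell+1\le i$, the two adjacent level-$\ell$ windows are centered in columns $j-i3^L\pm r_\ell$. They are published in slices $j-(i-\ell)3^L\pm r_\ell<j$, so they are visible.

In all three cases, every window within columns $0,\dots,k'$, where $k'=k-L3^L$, is published exactly once.

**Generation.** If $k'<3^L$, follow one edge per step. Otherwise, first walk backward from $t$ to column $k'$, using $L3^L$ steps.

From then on, each token carries a forward pointer and a backward pointer. Layer $\ell+1$ retrieves the level-$\ell$ window starting at the forward pointer and the one ending at the backward pointer, and advances both. While each pointer has advanced $a<k'/2$ edges, these windows are published, since $r_\ell\le k'/3$.

At the first layer with $a+r_\ell\ge k'/2$, both windows have a vertex in column $\lceil k'/2\rceil$. The answer is YES exactly when these vertices coincide. The total number of steps is at most $L3^L+\lceil k'/\rho\rceil$. ∎

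## B Proof of Theorem 3.5 (Necessity)

Implicit constants depend only on $L$ unless stated otherwise. There are at most $2n\le8kw$ prompt positions.

### B.1 Views and Queries

Fix $t$. The *view* $v_0(p)$ of a prompt position consists of $p$ and its token. The view $v_{\ell+1}(p)$ consists of $v_\ell(p)$ and the level-$\ell$ views of the $H$ positions that $p$ selects at layer $\ell+1$. By induction, $v_\ell(p)$ determines $z_p^\ell$.

A *level-$\ell$ query* is a strict total order on the possible level-$\ell$ views. On each instance it ranks the prompt positions, and the highest view present *wins*. Each head of $p$ at layer $\ell+1$ issues a query determined by $v_\ell(p)$. Invisible positions are ranked last.

Generation proceeds in *rounds*, $L$ per step, of levels $0,\dots,L-1$. In a round of level $\ell$, the $H$ heads issue level-$\ell$ queries to the prompt. The *history* consists of $t$ and the views that have won so far. By induction it determines all generated states computed so far, because a head returns either its best prompt position or an already known generated state. It therefore determines the next queries, the decision to halt, and the answer.

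### B.2 Few Swaps Change a View

A *swap* exchanges the targets of two edges in one slice. We use the standard iterated form of the switching lemma (Håstad, 1986; O'Donnell, 2014, Chapter 4).

> There is an absolute constant $c$ with the following property. Let $f$ have an unbounded fan-in AND/OR/NOT circuit of size $S$ and depth $D$, not counting negations, and let $\tau\ge1$ be an integer. Leave each variable free independently with probability $(c\tau)^{-D}$, and set the others uniformly. The restricted function has decision-tree depth at most $\tau$, except with probability at most $S2^{-\tau}$.

**Lemma B.1 (Typical graphs).** *There is $1\le\sigma\le(H\log n)^{O(1)}$ such that all but a $w^{-2}$ fraction of graphs are* typical*: for every $t$, $p$ and $\ell<L$, at most $\sigma w$ swaps change $v_\ell(p)$. Under local prefill, every graph is typical with $\sigma=1$.*

*Proof.* Under local prefill, only the $w-1$ swaps involving the edge at $p$ matter.

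In general, encode views with $b=\Theta((H+1)^L\log n)$ bits. Fix $t$ and one bit $f$ of one view. Independently of $g$, choose a uniform maximum pairing of the source vertices in each slice. The swaps of paired sources commute, and their orbits partition the graphs into Boolean cubes of dimension at most $n$. Given the pairings and its orbit, $g$ is uniform on that cube.

On a cube, each bit of a level-0 view is a constant or a literal. A bit of the view selected by a head of $p$ equals

$$
\bigvee_q\Big(\text{that bit of }v_\ell(q)\ \wedge\ \bigwedge_{q'\ne q}[q\text{ outranks }q']\Big).
$$

Each bracket is a function of three level-$\ell$ views, so it has a CNF with at most $2^{3b}$ clauses. Hence $f$ has a circuit of depth $3L$ and size $S=2^{O(b)}$.

Let $Y$ count the paired swaps that change $f$ at $g$, and put $\sigma_0=(\tau+1)(c\tau)^{3L}$. Sample the random restriction by choosing its free coordinates and copying the others from $g$. If $Y\ge\sigma_0$, the number of free sensitive coordinates is binomial with mean at least $\tau+1$. It exceeds $\tau$ with probability at least $1/2$, and then the decision-tree depth exceeds $\tau$. Thus $\Pr[Y\ge\sigma_0]\le2S2^{-\tau}$.

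Each swap is paired with probability at least $1/w$. So if more than $2\sigma_0w$ swaps change $f$ at $g$, then $\mathbb E[Y\mid g]\ge2\sigma_0$. As $Y\le n$, this implies $\Pr[Y\ge\sigma_0\mid g]\ge1/n$. Such graphs therefore have probability at most $2nS2^{-\tau}$.

Choose $\tau=O(b)$ large enough for a union bound over $t,p,\ell$ and the $b$ bits, and set $\sigma=2b\sigma_0$. ∎

### B.3 Six Live Paths

We work under an auxiliary distribution $\nu$. Choose $g$ uniformly. Call the path from $s$ and five uniformly chosen other paths *live*. Let $t$ be the end of a uniformly chosen live path. Then YES has probability $1/6$, and conditional on the answer, $x$ has the same law as under $\mu$. Hence

$$
\mu(x)=3\,\nu(x)\ \text{ on YES instances},\qquad
\mu(x)=\tfrac35\,\nu(x)\ \text{ on NO instances}. \tag{2}
$$

Call a path *ordinary* if it contains neither $s$ nor $t$. Given $x$, the ordinary live paths form a uniform set of four or five ordinary paths.

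The *record* initially consists of $t$, the six live vertices in each column, and all edges that are not live. To *expose* a slice is to add its six live edges to the record. Unexposed slices are *open*.

Given the initial record, the live parts of the slices are independent and uniform, with $6!=720$ values each. We always choose the next slice to expose from the record alone, so this remains true of the open slices. A *completion* is an instance consistent with the current record. A quantity is *constant* if it is the same on all completions.

An *interval* is a possibly empty set of open slices that are consecutive among the open slices. Level $\ell$ is *$(r,N)$-localized* if every prompt position $p$ has been assigned an interval $I(p)$ such that:

- $|I(p)|\le r$;
- $v_\ell(p)$ is determined by the record and the live edges in $I(p)$;
- each open slice belongs to $I(p)$ for at most $N$ positions $p$.

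This property survives further exposures, upon deleting the exposed slices from the intervals.

For the rest of this subsection, assume that level $\ell$ is $(r,N)$-localized. A position is *marginal* if its interval contains the first or last open slice. There are at most $2N$ marginal positions. Their intervals lie in the *margin*, which consists of the first $r$ and last $r$ open slices.

A query is *settled* on a set $U$ of positions if $U$ is empty or its highest view is constant. Otherwise, let $\beta$ be the highest view that any $q\in U$ takes on any completion, and call $(q,\beta)$ the *leader*. Two facts follow directly. First, $v_\ell(q)$ is not constant. Second, whenever $v_\ell(q)=\beta$, only positions outside $U$ can outrank $q$.

**Lemma B.2 (Forcing).** *Any query can be settled on the whole prompt by exposing at most $r\,720^r$ slices in expectation.*

*Proof.* While the query is unsettled, expose $I(q)$ for its current leader $(q,\beta)$. Each attempt exposes at most $r$ slices. With probability at least $720^{-r}$ it makes $v_\ell(q)=\beta$, which settles the query. ∎

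Suppose $v_\ell(q)$ is not constant and $\beta$ is one of its values. Swaps of live edges connect all assignments of the live edges in $I(q)$. So some assignment gives $v_\ell(q)=\beta$ and admits a swap of two live edges in $I(q)$ that changes this view. Call such an assignment a *pivot* for $(q,\beta)$.

**Lemma B.3 (Pivots are rare).** *Let $W(x)$ be a set of at most $K\ge1$ prompt positions that depends only on the instance. At a stopping time of the exposure process, define two events.*

- *$A_1$: some nonmarginal position has a pivot and belongs to $W(x)$ on every completion $x$ extending that pivot.*
- *$A_2$: two nonmarginal positions, whose intervals are separated by an open slice, have pivots and belong to $W(x)$ on every completion extending both pivots.*

*Then $\nu(A_i)=O((K\sigma/w)^i)$ for $i=1,2$, with a constant depending only on $r$.*

*Proof.* Call a pair of paths of $x$ *noticed* if swapping their edges in some slice changes $v_\ell(q)$ for some $q\in W(x)$. Let $E_i$ be the event that the ordinary live paths contain $i$ disjoint noticed pairs.

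On a typical graph there are at most $K\sigma w$ noticed pairs. They are determined by $x$. Given $x$, any $2i$ specified ordinary paths are all live with probability $O(w^{-2i})$. Lemma B.1 gives

$$
\nu(E_i)\le O\big((K\sigma w)^i\,w^{-2i}\big)+w^{-2}=O\big((K\sigma/w)^i\big).
$$

It remains to show that $E_i$ has conditional probability at least $720^{-(2r+3)}$ given any record in $A_i$.

For $A_2$, single out the two intervals, one open slice between them, and the first and last open slices. These sets are disjoint because both positions are nonmarginal. They contain at most $2r+3$ slices. Fix all other open slices arbitrarily, and set the selected ones as follows.

1. Give the two intervals their pivots.
2. Set the separating slice so that the two swaps involve four distinct live paths.
3. Set the first open slice so that the path from $s$ is none of these four.
4. Set the last open slice so that the path into $t$ is none of these four.

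Six live paths leave room for each choice, and the resulting completion satisfies $E_2$. For $A_1$, use one interval and two paths, and omit step 2. ∎

### B.4 Localizing the Prefill

**Proposition B.4.** *Consider causal or full prefill, and let $\lambda=w^{1/(2L)}$. Some exposure process makes every level $\ell<L$ $(r_\ell,6\lambda^\ell)$-localized. It exposes at most $\rho+X_1$ slices, where $X_1\ge0$ and $\mathbb EX_1=O(kH^3\sigma^2/\lambda)$.*

*Proof.* At level 0, give each live edge its own slice as its interval. Give all other positions the empty interval.

Suppose level $\ell\le L-2$ is $(r,N)$-localized, with $r=r_\ell$ and $N=6\lambda^\ell$. We construct intervals $I'(p)$ for level $\ell+1$ in two *sweeps*. A sweep treats every position that is nonmarginal and not yet treated. Steps 1–3 refer to the record at the start of the sweep.

**Step 1: a base for each position.** For a treated position $p$, define $B(p)$ by three cases.

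- (a) If $v_\ell(p)$ is not constant, put $B(p)=I(p)$.
- (b) Suppose $v_\ell(p)$ is constant, but one of the queries of $p$ is unsettled on the nonmarginal positions. Let $(q_1,\beta_1)$ be the leader of the first such query, and put $B(p)=I(q_1)$.
- (c) Otherwise put $B(p)=\varnothing$.

In case (c), the margin determines $v_{\ell+1}(p)$, and we set $I'(p)=\varnothing$.

In cases (a) and (b), the base is nonempty and has an open neighbor on each side. Let $U(p)$ consist of the nonmarginal positions whose intervals avoid the base and these two neighbors. At most $(r+4)N$ positions lie outside $U(p)$. Call $p$ *bad* if, for some value that $v_\ell(p)$ takes on a completion, one of the resulting queries is unsettled on $U(p)$.

If $p$ is not bad, let $I'(p)$ be $B(p)$ extended by up to $r$ open slices on each side. It has at most $3r$ slices. Together with the margin, it determines $v_\ell(p)$ and the view of every position outside $U(p)$. Each query of $p$ has a constant winner within $U(p)$. So $I'(p)$ and the margin determine $v_{\ell+1}(p)$.

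**Step 2: nonempty bases and bad positions are rare.** Let $W_p(x)$ consist of $p$ and the $(r+4)N+1$ highest positions under each of its queries on $x$. This set has size $O(HN)$ and depends only on $x$.

In case (a), $p$ has a pivot and always belongs to $W_p$. In case (b), $q_1\in W_p$ on every completion extending a pivot for $(q_1,\beta_1)$. So a nonempty base implies $A_1$.

Now suppose $p$ is bad, as witnessed by a value $\alpha$ of $v_\ell(p)$ and a leader $(q,\beta)$ on $U(p)$. Take a pivot for $(p,\alpha)$ in case (a), or for $(q_1,\beta_1)$ in case (b). Take a second pivot for $(q,\beta)$. An open slice separates their intervals, by the definition of $U(p)$. On every completion extending both pivots, $v_\ell(p)=\alpha$ and $v_\ell(q)=\beta$, so $q\in W_p$. Hence $A_2$ holds.

By Lemma B.3, for each fixed $p$ and each sweep,

$$
\nu\big(p\text{ is treated and }B(p)\ne\varnothing\big)=O\!\left(\frac{HN\sigma}{w}\right),\qquad
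\nu\big(p\text{ is bad}\big)=O\!\left(\frac{(HN\sigma)^2}{w^2}\right). \tag{3}
$$

**Step 3: the first causal layer.** For causal prefill and $\ell=0$, we must shorten $I'(p)$ to two slices. Suppose $p$ is not bad and has base $\{j\}$, with open neighbors $j^-<j<j^+$.

In case (a), $p$ lies in slice $j$ and cannot see slice $j^+$. So $I'(p)=\{j^-,j\}$ suffices.

In case (b), form $U^\pm$ by adding to $U(p)$ the nonmarginal positions with interval $\{j^\pm\}$. If all queries of $p$ are settled on $U^+$, take $I'(p)=\{j^-,j\}$. Otherwise, if all are settled on $U^-$, take $I'(p)=\{j,j^+\}$. In the remaining case, declare $p$ bad.

In that remaining case there is a leader on each of $U^+$ and $U^-$. Neither lies in $U(p)$, since its query would then be unsettled on $U(p)$. Their intervals are therefore $\{j^+\}$ and $\{j^-\}$, which $j$ separates. Each belongs to $W_p$ under its pivot. So $A_2$ holds, and (3) remains valid for this larger set of bad positions.

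**Step 4: exposures.** End the sweep by exposing the margin. For each bad $p$, also expose $I(p)$ and settle its $H$ queries by Lemma B.2. This makes $v_{\ell+1}(p)$ constant, and we set $I'(p)=\varnothing$. Each bad position costs $O(H)$ slices in expectation. By (3), their expected total cost is

$$
O\!\left(kw\cdot\frac{(HN\sigma)^2}{w^2}\cdot H\right)=O\!\left(\frac{kH^3\sigma^2}{\lambda}\right),
$$

since $N\le6\lambda^{L-2}$ and $w=\lambda^{2L}$.

Positions that were marginal in the first sweep now have empty level-$\ell$ intervals. The second sweep therefore treats all of them.

After both sweeps, expose every open slice that belongs to $I'(p)$ for more than $\lambda N$ positions. By (3), $\mathbb E\sum_p|I'(p)|=O(kHN\sigma)$. So this exposes $O(kH\sigma/\lambda)$ slices in expectation. Level $\ell+1$ is now $(r_{\ell+1},\lambda N)$-localized.

Over all levels, the margins contain at most $4\sum_{\ell\le L-2}r_\ell$ slices. This is at most $\rho$, because $\sum_{\ell\le L-2}r_\ell\le r_{L-1}$. Let $X_1$ count all other exposures. ∎

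Under local prefill, every level is $(1,6)$-localized from the start, and we put $X_1=0$.

### B.5 Main Proof

We may assume that $T$ is a positive integer. After localizing the prefill, we follow the first $LT$ rounds of generation and keep the history constant.

Consider a round of level $\ell$, with that level $(r_\ell,N)$-localized. If the model has halted, do nothing. Otherwise its $H$ queries are constant, because the history is. Call a query *exceptional* if it is unsettled on the nonmarginal positions at the start of the round.

Expose the margin, which has at most $2r_\ell$ slices. This settles every query that is not exceptional on the whole prompt. Settle the exceptional queries by Lemma B.2. The extended history is again constant.

Fix a round and a head. Let $W(x)$ be the $2N+1$ highest positions under the query that this head issues in that round on $x$, or the empty set if the model has halted. This set depends only on $x$. If the query is exceptional, a pivot for its leader witnesses $A_1$. By Lemma B.3, this has probability $O(N\sigma/w)$.

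Let $X_2$ count the slices exposed for exceptional queries. Since $LT\le k$,

$$
\mathbb EX_2=O\big(kHN_{\max}\sigma/w\big).
$$

Under local prefill, $N_{\max}=6$ and $\sigma=r_\ell=1$, so $\mathbb EX_2=O(kH/w)$ with an absolute constant. Otherwise $N_{\max}=6\lambda^{L-1}$, so $\mathbb EX_2=O(kH\sigma/\lambda)$. For suitable $C_0$ and $C_L$, we obtain in all cases

$$
\mathbb E(X_1+X_2)\le\eta k/3.
$$

The margins of one generated position contain at most $\rho$ slices. The total number of exposed slices is therefore at most

$$
(T+1)\rho+X_1+X_2\ \le\ (1-\varepsilon)k+X_1+X_2.
$$

By Markov's inequality, no open slice remains with $\nu$-probability at most $\eta/(3\varepsilon)$.

Reweight the joint distribution of the instance and the live paths by the factors in (2), so that the instance has law $\mu$. Records with no open slice then have total probability at most $\eta/\varepsilon$.

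Any other final record determines whether the model has halted within $T$ steps, and its answer if so. Given such a record, an open slice makes the end of the path from $s$ uniform under $\nu$ among the six live ends. So YES has conditional probability $1/6$. Since $3\cdot\frac16=\frac35\cdot\frac56$, the two answers are equally likely after reweighting. These records thus contribute equally to the two probabilities in (1), which proves the theorem. ∎

## C Proof of Corollary 3.8 (Stable Softmax)

**Lower bound.** Put $R=\lceil2\delta^{-2}\ln(6n^2mHL)\rceil$. Replace each softmax head by $R$ hard heads. Each adds an independent standard Gumbel variable to the score of every pair of positions. Its maximizer is then a sample from the softmax distribution. Use the average of the $R$ sampled values as the head's output. For fixed noise, this is a model $M'\in\mathcal H_{L,HR}$ with the same kind of prefill.

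The prompt and the first $T\le n$ generated positions contain at most $3nHL$ softmax heads. Process them in computational order. Conditional on the earlier noise, Hoeffding's inequality bounds the probability of an error above $\delta$ in one coordinate by $2e^{-R\delta^2/2}$. By a union bound, with probability at least $1-1/n$ these steps of $M'$ form a $\delta$-perturbed run of $M$.

Hence, except with probability $\gamma+1/n$ over the instance and the noise, the two models agree on whether they halt within $T$ steps, and on the answer if they do. Apply (1) to $M'$ and average over the noise. Each of its two probabilities differs from that of $M$ by at most $\gamma+1/n$.

**Upper bound.** In Appendix A, the matching key beats every other key by at least 2, and there are at most $3n$ positions. Multiply the scores by $\ln(3n)$. The match then receives softmax weight at least $0.9$.

Encode values by $\pm1$ vectors. Every coordinate of a used head output is within $0.2$ of the desired value, so taking signs recovers that value even after a perturbation of $1/2$. The model is therefore $\tfrac12$-stable on every instance. ∎
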